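\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\p}{\partial}
\newcommand{\tp}{\tilde p}
\newcommand{\tg}{\tilde g}
\begin{document}

\title{The fastest target with a given capture probability in a flat cylindrical microdomain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brownian particle released at the center of the upper face of a laterally open cylinder, of radius $R$ and height $h$, is either captured by a target on the lower face or lost through the side. We ask which target has the smallest conditional mean first passage time among all those with the same capture probability $P$. We prove that there is an absolute constant $\gamma>0$ such that, when $R/h$ is large enough and $(h/R)^\gamma\le P\le 1-(h/R)^\gamma$, the exact minimizer among all compact targets is the disk facing the release point. It is unique up to sets of zero capacity. In this range, the time is therefore at least $(1-o(1))(1-P)R^2/(4D\ln(R/h))$, where $D$ is the diffusion constant, and this bound is sharp. Flatness is needed: in every sufficiently tall cylinder, some centered disk is slower than an off-center disk with the same $P$. In contrast, for every aspect ratio the centered disk minimizes the mean residence time and the steady flux at given $P$.
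\end{abstract}

\section{Introduction}

Many cellular signals are carried by diffusing molecules that have to find a small reactive patch on a membrane, and narrow escape theory describes how long this takes \cite{HS}. At a chemical synapse the search occurs in the synaptic cleft, a flat cylinder of radius $R$ and height $h$ that is open on its side. A neurotransmitter released on the upper face is either captured by receptors on the lower face or lost. The capture probability $P$ measures the strength of the synapse, and the conditional mean first passage time $\tau_c$ of the captured molecules measures its delay.

Reingruber and Holcman \cite{RH} computed both quantities for a centered disk of radius $a$ by patching Bessel series. For central release and $a\sim h\ll R$, their formulas combine at leading order into
\begin{equation}\label{RHlaw}
\tau_c\approx\frac{(1-P)R^2}{4D\ln(R/a)},
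\end{equation}
where $D$ is the diffusion constant. The steady flux to the same disk was studied in \cite{GK}. Other targets have been treated by asymptotic or numerical analysis of prescribed configurations, such as receptor clusters \cite{TH}, well separated small traps \cite{CWS,Br,LBGHW} and small ellipses \cite{CKL}. Exact comparisons between arbitrary shapes have been developed for capacities. In particular, Clark and Laugesen \cite{CL1,CL2} used the energy of a planar set between two insulating planes to approach a conjecture of P\'olya and Szeg\H o, of which a proof is given in \cite{De}. These comparisons involve neither a release point nor a conditional time.

However, a given strength can be produced by a disk, a ring, a large misaligned patch or many scattered clusters. Which of them responds first? We have not found this question in the literature. Standard symmetrization does not answer it, because it changes $P$.

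The goal of this paper is to answer it for flat cylinders. The particle starts at the center of the upper face. A \emph{target} is any compact subset $K$ of the lower face that does not meet the side, and $B_a$ is the centered closed disk of radius $a$. We show in section \ref{flat} that there are absolute constants $\gamma>0$ and $R_0$ with the following property. Suppose that
\begin{equation}\label{range}
R/h\ge R_0,\qquad (h/R)^\gamma\le P\le 1-(h/R)^\gamma ,
\end{equation}
and let $a$ be the unique radius with $P(B_a)=P$. Then every target with $P(K)=P$ satisfies
\begin{equation}\label{main}
\tau_c(K)\ \ge\ \tau_c(B_a),
\end{equation}
with equality only if $K$ is the union of $B_a$ and a set of zero Newtonian capacity. There is no error term in (\ref{main}), and no assumption on the size, regularity or number of components of $K$. Moreover, uniformly in the range (\ref{range}),
\begin{equation}\label{law}
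\min_{P(K)=P}\tau_c(K)=\frac{(1-P)R^2}{4D\ln(R/h)}\left(1+O\Big(\frac{\ln\ln(R/h)}{\ln(R/h)}\Big)\right).
\end{equation}
As $R/h\to\infty$, the range (\ref{range}) eventually contains every fixed $P\in(0,1)$, and also every fixed value of the ratio $h/a$ used in \cite{RH}.

In section \ref{tall} we show that (\ref{main}) depends on the flat geometry. For every sufficiently large $h/R$ there are a centered disk and an off-center disk with the same capture probability, of which the off-center one is strictly faster. We begin in section \ref{any} with two simpler comparisons that hold in every cylinder.

\section{Residence time and flux for a target with a given capture probability}\label{any}

We choose units with $D=h=1$. Points are $x=(x',z)$ with $r=r_x=|x'|$. The cylinder is $\Omega=\{r<R,\ 0<z<1\}$, its floor is $F$, and the release point is $x_0=(0,0,1)$. The particle is reflected at the floor and the ceiling, and killed at the wall $r=R$. Even reflection in the two faces reduces the facts used below to classical potential theory \cite{PS}.

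\subsection{Representation by Green's functions}

Let $G$ be the Green's function of $-\Delta$ with these boundary conditions, and let $\Gamma=G(x_0,\cdot)$. We write $G\sigma$ for the potential of a measure or function $\sigma$, $\la\cdot,\cdot\ra$ for integration, and $|\sigma|$ for the mass of a positive measure.

For a target $K$, let $\mu_K^x$ be the distribution of the capture point for a start at $x$. Put $\mu_K=\mu_K^{x_0}$ and $H_Kf(x)=\la f,\mu_K^x\ra$. The Green's function with absorption on $K$ is $G_K=G-H_KG$. The capture probability $p_K=H_K1$ and the occupation density $g_K=G_K(x_0,\cdot)$ satisfy
\begin{equation}\label{rep}
p_K=G\nu_K,\qquad g_K=\Gamma-G\mu_K,\qquad P(K)=|\mu_K|=\la\Gamma,\nu_K\ra ,
\end{equation}
where $\nu_K$ is the equilibrium measure of $K$. Its mass $|\nu_K|$ is the steady flux into $K$ when the wall is held at unit concentration. The mean residence time in $\Omega$ is $\la g_K,1\ra$, and the Markov property gives
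\begin{equation}\label{A}
A(K):=P(K)\,\tau_c(K)=\la g_K,p_K\ra .
\end{equation}

For $K=B_s$ we write $p_s,g_s,G_s,H_s,\nu_s,\mu_s$. Applying $I-H_s$ to (\ref{rep}) yields
\begin{equation}\label{diff}
p_K-p_s=G_s\nu_K-H_s(1-p_K),\qquad g_K-g_s=H_sg_K-G_s\mu_K .
\end{equation}
The probability $P(B_s)$ is strictly increasing in $s$, and continuous because circles have zero capacity. The function $p_s$ is nonincreasing in $r$, as one sees by coupling two particles with the same vertical motion and ordered radial motions.

We also use the solution of the electrified disk problem \cite{Sn}. In the coordinates $r=s\sqrt{(1+\xi^2)(1-\chi^2)}$, $z=s\xi\chi$, with $\xi\ge0$ and $0\le\chi\le1$, it is
\[
\omega_s=\tfrac2\pi\arctan\xi .
\]
This function is harmonic for $z>0$ and nondecreasing in $r$. It vanishes on $B_s$, where $\p_z\omega_s=\frac2\pi(s^2-r^2)^{-1/2}$. On the rest of the floor, $\p_z\omega_s=0$ and $\xi=\sqrt{r^2-s^2}/s$.

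From now on we fix $a$, put $P=P(B_a)$, and let $K$ be a target with $P(K)=P$. We set
\[
q=1-P,\qquad \tp=p_K-p_a,\qquad \tg=g_K-g_a,\qquad d=|r-a| .
\]

\subsection{Comparison functions without edge singularity}\label{fit}

We need the standard expansion at a Dirichlet--Neumann junction \cite[Section 4.4]{Gr}. Let $u(r,z)$ be in $H^1$ near $(a,0)$, vanish on $B_a$, satisfy $\p_zu=0$ on the rest of the floor, and have $\Delta u\in L^2$. In polar coordinates $(\varrho,\varphi)$ about $(a,0)$, with $\varphi=0$ on the reflecting side,
\begin{equation}\label{edge}
u=k(u)\,\varrho^{1/2}\cos(\varphi/2)+u_{\rm reg},\qquad u_{\rm reg}\in H^2 .
\end{equation}
On a small half-disk, $|k(u)|+\|u_{\rm reg}\|_{H^2}$ is bounded by a constant times the $L^2$ norms of $u$ and $\Delta u$ on the doubled half-disk. The same holds with $\Delta-r^{-2}$ in place of $\Delta$. In particular $u_{\rm reg}=O(\varrho^{3/4})$. The maximum principle gives $1-p_a\ge c\,\omega_a$ near the disk for some $c>0$, so $k(1-p_a)>0$.

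For each of the four sources $\sigma=\delta_{x_0},\,1,\,p_a,\,g_a$, we define
\begin{equation}\label{Z}
c_\sigma=\frac{k(G_a\sigma)}{k(1-p_a)}\ge0,\qquad Z_\sigma=c_\sigma(1-p_a)-G_a\sigma,\qquad \eta_\sigma=-\p_zZ_\sigma\big|_{B_a}.
\end{equation}
We use the index $0$ for $\sigma=\delta_{x_0}$ and the index $g$ for $\sigma=g_a$. The choice of $c_\sigma$ removes the edge singularity. It is the smooth fit condition of optimal stopping \cite{PeS}. The measure $\sigma$ swept onto $B_a$ has density $\p_zG_a\sigma$, and $\nu_a$ has density $\p_z(1-p_a)$. Hence
\begin{equation}\label{Zrep}
Z_\sigma=c_\sigma-G\sigma+G\eta_\sigma .
\end{equation}

Since $Z_\sigma\in H^2$ near the edge, $\p_rZ_\sigma$ is in $H^1$ there. It solves $(\Delta-r^{-2})\p_rZ_\sigma=\p_r\sigma\in L^2$ with the same floor conditions, so (\ref{edge}) applies to it as well. The trace of $\p_zZ_\sigma$ is in $H^{1/2}$ and therefore cannot jump at the edge. Integrating from the edge, we obtain on the floor
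\begin{equation}\label{upper}
\eta_\sigma(r)=\int_r^a\p_z\p_rZ_\sigma\,dr,\qquad \eta_\sigma=O(d^{1/2}),\qquad Z_\sigma=O(d^{3/2}).
\end{equation}

Now let $\sigma$ be $\delta_{x_0}$, $1$ or $p_a$, and consider $Y=\p_{x_1}Z_\sigma$ in the half cylinder $x_1>0$. It is superharmonic, because $\sigma$ is nonincreasing in $r$. It vanishes on $B_a$ and on $x_1=0$, and satisfies the Neumann condition on the rest of the two faces. On the wall $Y\ge0$, because $Z_\sigma$ attains its maximum $c_\sigma$ there. For $\sigma=\delta_{x_0}$, the singular term $-(2\pi|x-x_0|)^{-1}$ of $Z_0$ contributes positively to $Y$. The maximum principle gives $Y\ge0$, and with (\ref{upper}) we obtain
\begin{equation}\label{sign}
\p_rZ_\sigma\ge0\ \text{ in }\Omega,\qquad Z_\sigma\ge0\ \text{ on }F,\qquad \eta_\sigma\ge0\qquad(\sigma=\delta_{x_0},1,p_a).
\end{equation}
In particular $c_0(1-p_a)\ge g_a$ on $F$, so $c_0>0$.

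\subsection{Comparison with the centered disk}

We integrate (\ref{Zrep}) against $\nu_K$ and subtract the same identity for $B_a$. For all four sources this gives
\begin{equation}\label{gapnu}
\la Z_\sigma,\nu_K\ra+\la\eta_\sigma,1-p_K\ra=c_\sigma(|\nu_K|-|\nu_a|)-\la\sigma,\tp\ra .
\end{equation}
Doing the same with $\mu_K$, and using $|\mu_K|=|\mu_a|$, we find for $\sigma=1$ and $\sigma=p_a$
\[
\la Z_\sigma,\mu_K\ra+\la\eta_\sigma,g_K\ra=\la\sigma,\tg\ra .
\]
Since $\tp(x_0)=0$, we conclude from (\ref{sign}) that, for every $R$ and $a$,
\begin{equation}\label{linear}
|\nu_K|\ge|\nu_a|,\qquad \la g_K,1\ra\ge\la g_a,1\ra,\qquad \la\tg,p_a\ra\ge0 .
\end{equation}
Thus, at a given capture probability, the centered disk has the smallest steady flux and the shortest mean residence time.

\section{Conditional mean time in a flat cylinder}\label{flat}

By (\ref{A}),
\begin{equation}\label{split}
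A(K)-A(B_a)=\la g_a,\tp\ra+\la\tg,p_a\ra+\la\tg,\tp\ra .
\end{equation}
The middle term is nonnegative by (\ref{linear}). We measure the distance from $K$ to the disk by
\[
X=\int_{F\setminus B_a}\min(d,1)^{3/2}\Big(1-\frac rR\Big)\,d\nu_K+\int_{B_a}d^{1/2}(1-p_K)\,dx' .
\]
We first show that $\la g_a,\tp\ra$ is at least of order $R^2X$. We then show that $A(K)\le A(B_a)$ forces $X$ to be small, and finally that the last term of (\ref{split}) is negligible for small $X$.

\subsection{Parameters and basic estimates}

We assume (\ref{range}) and put
\[
L=\ln R,\qquad \ell=\frac{L}{Pq}\le 2LR^\gamma .
\]
We write $f\lesssim g$ when $f\le C\ell^Ng$ with absolute constants $C$ and $N$, and $O^*(g)$ for a quantity whose modulus is $\lesssim g$. Only finitely many such estimates occur. By choosing $\gamma$ small and then $R_0$ large, we can make every factor $C\ell^N$ smaller than any prescribed positive power of $R$.

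Let $G_{\rm pl}$ be the Dirichlet Green's function of the planar disk of radius $R$, and let
\[
\Lambda(r)=\frac1{2\pi}\ln\frac Rr,\qquad \Theta=G\Lambda=\frac1{8\pi}\Big(R^2-r^2-r^2\ln\frac Rr\Big).
\]
Thus $\Theta(0)=\la\Lambda,\Lambda\ra=R^2/8\pi$. The following estimates are derived in appendix \ref{appG}:
\begin{align}
G(x,y)&\le C\big(L+|x-y|^{-1}\big),\label{G1}\\
G(x,y)&\le C(R-r_y)\big(|x-y|^{-1}+|x-y|^{-2}\big),\label{G2}\\
|G(x,y)-G_{\rm pl}(x',y')|&\le C\min(1,R-r_y)\,e^{-|x'-y'|}\quad\text{for }|x'-y'|\ge1,\label{G3}\\
\Gamma&=\Lambda(1+r)+O(1)\quad\text{on }F.\label{G4}
\end{align}

Put $a_1=2a+1$ and $\mathcal N=\{r<a_1,\ z<\frac12\}$, and let $\Sigma$ be the lid and the side of this box. In appendix \ref{appD} we show that, for $s,s'\in[a/2,2a]$,
\begin{gather}
a^{-1}\le C\ell,\qquad e^a\le C\ell,\label{D1}\\
1-p_s\lesssim\omega_s,\qquad g_s\lesssim\omega_s,\qquad \omega_a\lesssim1-p_a\qquad\text{in }\mathcal N,\label{D2}\\
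|p_s-p_{s'}|+|g_s-g_{s'}|\lesssim|s-s'|\,z^{-1/2}\qquad\text{in }\Omega,\label{D3}\\
g_K\lesssim1-p_K\ \text{ on }F,\qquad \mu_K\lesssim\nu_K .\label{D4}
\end{gather}
We also show there that the area measure $\Pi$ of a slice $\{z=z_0,\ r<\rho\}$, with $1\le\rho\le R$, satisfies
\begin{equation}\label{D5}
G_s\Pi\lesssim\rho^2z_0^{-1/4}\,\omega_s\Big(1-\frac rR\Big)\ \text{ on }F,\qquad
\int\mu_s^x\,d\Pi(x)\lesssim\frac{\rho^2\,dx'}{\sqrt{s^2-r^2}} .
\end{equation}
By (\ref{D1}), a Harnack chain of $O(1+a)$ balls costs a factor $\lesssim1$. So does the rescaling of (\ref{edge}) to a half-disk of radius $\min(a,1)/4$.

\subsection{Lower bound for the first-order term}

Put $\lambda=c_g/c_0$, and define
\begin{equation}\label{Psi}
S=Gg_a,\qquad \zeta=\lambda\eta_0-\eta_g,\qquad \Psi=\lambda Z_0-Z_g=G_ag_a-\lambda g_a=S-\lambda\Gamma+G\zeta .
\end{equation}
Eliminating $|\nu_K|-|\nu_a|$ between two instances of (\ref{gapnu}) gives
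\begin{equation}\label{first}
\la g_a,\tp\ra=\la\Psi,\nu_K\ra+\la\zeta,1-p_K\ra .
\end{equation}
The function $\Psi$ vanishes on $B_a$. We now bound $\Psi$ and $\zeta$ from below.

\subsubsection{Estimates for $Z_0$}

By (\ref{D2}), $k(1-p_a)\gtrsim1$ and $c_0\lesssim1$. The vertical mean of $g_a$ at $r=a_1$ is $q\Lambda(a_1)$, so Harnack's inequality gives $g_a\gtrsim1$ there. Since $c_0\ge g_a$ on $F$, we have $c_0\gtrsim1$.

For $r>a$, the vertical mean of $Z_0$ is $c_0-(1-|\eta_0|)\Lambda$ by (\ref{Zrep}), and $1-|\eta_0|=q+c_0|\nu_a|\ge q$. Hence $\p_rZ_0\gtrsim1$ at some point with $r=a_1$. The function $Y=\p_{x_1}Z_0$ is nonnegative and harmonic for $x_1>0$. Harnack's inequality, with Hopf's lemma at the plane $x_1=0$, gives $Y\gtrsim x_1$ on $\Sigma\cap\{x_1>0\}$.

The function $x_1\omega_a$ is subharmonic for $x_1>0$ and satisfies the same floor conditions as $Y$. Therefore $\p_rZ_0\gtrsim r\omega_a$ in $\mathcal N$. Integrating from the edge and using (\ref{upper}) and (\ref{sign}), we obtain
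\begin{equation}\label{Z0}
Z_0\gtrsim\min(d,1)^{3/2}\ \text{ on }F\setminus B_a,\qquad \eta_0\gtrsim d^{1/2}\ \text{ on }B_a .
\end{equation}
The reverse inequalities also hold. They follow from (\ref{upper}) near the edge, and from $|Z_0|\lesssim1$ for $z<\frac12$ and boundary gradient estimates elsewhere.

\subsubsection{Estimates for $Z_g$}

By (\ref{G3}) and the axial symmetry of $\mu_a$, we have $|g_a-q\Lambda|\le Ce^{a-r}$ for $r\ge a+1$. On $r<a+1$ this difference has $L^2$ norm $\lesssim1$. We apply $G$, using (\ref{G1}) for $r\le R/2$ and (\ref{G2}) for $r\ge R/2$, and find
\begin{equation}\label{S}
S=q\Theta+O^*(1-r/R).
\end{equation}
Hence $S=q\Theta(0)+O^*(1+r^2)$, and
\[
G_ag_a=S-H_aS=q\Theta(0)(1-p_a)+U,\qquad U=O^*(1+r^2).
\]
The function $U$ satisfies the floor conditions and $-\Delta U=g_a$, so $k(U)=O^*(1)$. It follows that $c_g=q\Theta(0)+O^*(1)$ and $Z_g=O^*(1+r^2)$.

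Near the edge, $\|g_a\|_{H^1}\lesssim1$ by Caccioppoli's inequality. Thus (\ref{upper}), with boundary gradient estimates away from the edge, gives
\[
|Z_g|\lesssim(1+r^2)\min(d,1)^{3/2}\ \text{ on }F,\qquad |\eta_g|\lesssim d^{1/2}.
\]
Since $R^2\lesssim\lambda\lesssim R^2$, comparison with (\ref{Z0}) yields
\begin{equation}\label{near}
\zeta\gtrsim R^2d^{1/2}\ \text{ on }B_a,\qquad \Psi\gtrsim R^2\min(d,1)^{3/2}\ \text{ on }F\cap\{a\le r\le R^{1/2}\}.
\end{equation}

\subsubsection{Behavior of $\Psi$ far from the disk}

We have $|\zeta|\lesssim R^2$. For $r\ge R^{1/4}$, equations (\ref{Psi}), (\ref{S}) and (\ref{G3}) therefore give
\begin{equation}\label{far}
\Psi=q\Theta-b\Lambda+O^*(1-r/R),\qquad b=\lambda-|\zeta| .
\end{equation}
By (\ref{near}), $\Psi\ge0$ on the floor at $r=R^{1/4}$, where $\Lambda=3L/8\pi$. Hence
\begin{equation}\label{b}
b\le0.35\,qR^2/L .
\end{equation}
With $t=\ln(R/r)$ we have $\Theta/\Lambda=R^2\phi(t)/4t$, where $\phi(t)=1-(1+t)e^{-2t}$. This function is concave with $\phi(0)=0$, so $\phi(t)/t$ decreases. For $r\ge R^{1/2}$ it follows that $\Theta/\Lambda\ge0.49R^2/L$. Since $2\pi\Lambda\ge1-r/R$, we get $\Psi\gtrsim R^2(1-r/R)$ in this region.

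Together with (\ref{first}) and (\ref{near}), this proves
\begin{equation}\label{coercive}
\Psi\ge0\ \text{ on }F,\qquad \la\Psi,\nu_K\ra\le\la g_a,\tp\ra,\qquad \la g_a,\tp\ra\gtrsim R^2X .
\end{equation}

\subsection{A target that is at least as fast as the disk is close to the disk}

Put $S_K=Gg_K$, so that $A(K)=\la S_K,\nu_K\ra$. We show that, for an absolute constant $\theta\in(0,\frac12]$,
\begin{equation}\label{SK}
S_K\ge S-(1-\theta)\Psi-R^{2-\theta/4}\,\Gamma\qquad\text{on }F .
\end{equation}
The function $g_K$ is nonnegative, and its mean over the cylindrical surface of radius $r$ is
\[
\Lambda(r)-\int\Lambda(\max(r,r_y))\,d\mu_K(y)\ge q\Lambda(r).
\]
Consequently $S_K(y)\ge q\la m,\Lambda\ra$ for every function $m(r)$ with $m\le G(\cdot,y)$. To choose $m$, we write $s=r_y$ and use (\ref{G3}) together with
\[
G_{\rm pl}(x',y')\ge\frac1{2\pi}\ln\frac{R^2+rs}{R(r+s)}=\frac1{2\pi}\ln\Big(1+\frac{(R-r)(R-s)}{R(r+s)}\Big).
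\]

For any $y\in F$, we may take for $m$ a small absolute multiple of $1-s/R$ on the set $\{r<R/2,\ |r-s|\ge R^{1/2}\}$, and zero elsewhere. This gives
\[
S_K(y)\ge c_1qR^2(1-s/R)
\]
with an absolute $c_1>0$. We fix $\theta=\min(c_1/4,1/2)$.

Suppose first that $s\ge R^{1-\theta}$. Then $\ln(R/s)\le(1+\theta L)(1-s/R)$. By (\ref{S}), (\ref{far}) and (\ref{b}),
\[
S-\Psi\le(L^{-1}+\theta)\,qR^2(1-s/R),\qquad \Psi\le S\le qR^2(1-s/R).
\]
Hence $S-(1-\theta)\Psi\le c_1qR^2(1-s/R)\le S_K$.

Suppose next that $s\le R^{1-\theta}$. We take $m=\Lambda-R^{-\theta/2}$ for $r\ge R^{1-\theta/2}$, and zero elsewhere. This gives $S_K\ge q\Theta(0)-CR^{2-\theta/2}$. At such points $S\le q\Theta(0)+O^*(1)$, $\Psi\ge0$, and $\Gamma\ge1$ by (\ref{G4}). This completes the proof of (\ref{SK}).

We integrate (\ref{SK}) against $\nu_K$, using $\la S,\nu_K\ra=A(B_a)+\la g_a,\tp\ra$ and $\la\Gamma,\nu_K\ra\le1$. By (\ref{coercive}),
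\[
A(K)-A(B_a)\ge\theta\la g_a,\tp\ra-R^{2-\theta/4}.
\]
We conclude that
\begin{equation}\label{apriori}
A(K)\le A(B_a)\quad\Longrightarrow\quad X\lesssim R^{-\theta/4}.
\end{equation}

\subsection{Upper bound for the second-order term}

\subsubsection{Mean square deviation from the disk}

Let $f$ be $\tp$ or $\tg$. We show that
\begin{equation}\label{L2}
\int_{\Omega\cap\{r<\rho\}}f^2\,dx\lesssim\rho^2X,\qquad 1\le\rho\le R .
\end{equation}
The method is the splitting by level sets familiar from Marcinkiewicz interpolation, with neighboring disks supplying the bounded part.

Let $0<\delta\le\delta_1:=\min(a,1)/4$. We use (\ref{diff}) with $s=a+\delta$ to bound $\tp$ and $-\tg$ from above. To bound $-\tp$ and $\tg$, we use it with $s\in[a-2\delta,a-\delta]$ and average over $s$. By (\ref{D3}) and (\ref{D4}), there is $M\lesssim1$ such that
\[
|f|\le M\delta z^{-1/2}+Me_\delta,\qquad e_\delta=G_{a+\delta}\nu_K+\frac1\delta\int_{a-2\delta}^{a-\delta}H_s(1-p_K)\,ds .
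\]
On the floor, $\omega_{a+\delta}\lesssim\min(d,1)^{3/2}/\delta$. For $r<a$,
\[
\frac1\delta\int_{a-2\delta}^{a-\delta}(s-r)^{-1/2}\,\mathbf 1_{s>r}\,ds\le Cd^{-1/2}\,\mathbf 1_{d>\delta}\le Cd^{1/2}/\delta .
\]
By (\ref{D5}), the integral of $e_\delta$ over the slice of height $z$ and radius $\rho$ is therefore $\lesssim\rho^2z^{-1/4}X/\delta$.

We have $|f|\le CL$, because $G\mu_K=H_K\Gamma\le\max_F\Gamma$, and likewise for $\mu_a$. We enlarge $M$ so that $M\delta_1\ge CL$. Choosing $\delta=tz^{1/2}/M$ now gives, for every $t>0$,
\begin{equation}\label{level}
\int_{r<\rho}\big(|f(x',z)|-t\big)_+\,dx'\lesssim\frac{\rho^2X}{t\,z^{3/4}} .
\end{equation}
When $\delta>\delta_1$ the left side vanishes, so this case is included. If $X=0$, then $f=0$.

If $X>0$, the choice $\rho=R$, $t=X^{1/2}$ gives $\|f\|_{L^1}\lesssim R^2X^{1/2}$. Continued by zero through the wall and evenly through the ceiling, $|f|$ is subharmonic for $0<z<2$. The mean value inequality gives $|f|\lesssim R^2X^{1/2}z^{-3}$. We now use
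\[
f^2\le2X+2X^{1/2}\big(|f|-X^{1/2}\big)_++2\int_{X^{1/2}}^\infty(|f|-t)_+\,dt .
\]
The integral stops at $t\lesssim R^2X^{1/2}z^{-3}$. By (\ref{level}), the integral of $f^2$ over the slice is thus $\lesssim\rho^2Xz^{-3/4}\ln(2/z)$. Integration in $z$ gives (\ref{L2}).

\subsubsection{Cancellation in the far field}

For $\tp$, the constraint $P(K)=P$ improves the bound $R^2X$. Assume $X\le1$. Let $\nu'$ be the restriction of $\nu_K$ to $r>a_1$, and write
\[
\tp=u+v,\qquad v=G_a\nu' .
\]

We have $0\le v\le1$ and $\|v\|_{L^1}\le\la G1,\nu'\ra\le R^2X$, since $G1=(R^2-r^2)/4$. Splitting the integral at distance $1+\|v\|_{L^1}^{1/2}$ and using (\ref{G2}), we get $Gv\le C(R-r)(1+RX^{1/2})$. Hence
\begin{equation}\label{v}
\|v\|_{L^2}^2\le\la Gv,\nu'\ra\le C\big(RX+R^2X^{3/2}\big).
\end{equation}

The function $u$ is the potential of a signed measure carried by $F\cap\{r\le a_1\}$, with total mass
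\[
m_0=|\nu_K|-|\nu_a|-\la1-p_a,\nu'\ra .
\]
From (\ref{gapnu}) with $\sigma=\delta_{x_0}$ and the definition of $Z_0$,
\[
c_0m_0=\la Z_0,\nu_K-\nu'\ra+\la\eta_0,1-p_K\ra-\la g_a,\nu'\ra .
\]
The first two terms are $\lesssim X$ by the reverse of (\ref{Z0}). So is the third, because $g_a\le\Gamma\lesssim1-r/R$ on $F$. Thus $m_0=O^*(X)$.

For $r>a_1$ we expand $u$ in the modes $e^{ij\vartheta}\cos(n\pi z)$, where $\vartheta$ is the polar angle. The constant mode is $m_0\Lambda$. For every other mode, $1/r$ is a supersolution of the radial equation, and the coefficient vanishes at $r=R$. Hence $|u_{jn}(r)|\le|u_{jn}(r_1)|\,r_1/r$ for $r\ge r_1>a_1$. Averaging over $r_1\in(a_1,a_1+1)$ and using Parseval's identity,
\[
\|u\|_{L^2(\Omega)}^2\lesssim R^2m_0^2+\|u\|^2_{L^2(r<a_1+1)}\lesssim R^2X^2+X+\|v\|_{L^2}^2 .
\]
The last step uses (\ref{L2}) with $\rho=a_1+1$. With (\ref{v}) this gives $\|\tp\|_{L^2}^2\lesssim RX+R^2X^{3/2}$. Since $\|\tg\|_{L^2}^2\lesssim R^2X$, we obtain
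\begin{equation}\label{second}
|\la\tg,\tp\ra|\lesssim R^2X\big(R^{-1/2}+X^{1/4}\big).
\end{equation}

\subsection{Optimality of the disk and asymptotic expression for the minimal time}

Suppose that $\tau_c(K)\le\tau_c(B_a)$. By (\ref{apriori}), $X\lesssim R^{-\theta/4}$, and in particular $X\le1$. Inserting (\ref{linear}), (\ref{coercive}) and (\ref{second}) into (\ref{split}) gives
\[
0\ge A(K)-A(B_a)\ge R^2X\Big(\frac1{C\ell^N}-C\ell^NR^{-\theta/16}\Big).
\]
The bracket is positive for $\gamma$ small and $R_0$ large. Therefore $X=0$, and $p_K=p_a$ by (\ref{L2}). Now $p_K<1$ off $K$, and $p_K=1$ on $K$ outside a set of zero capacity. So $K$ contains $B_a$, and $K\setminus B_a$ has zero capacity. This proves (\ref{main}) and its equality case.

For the disk, (\ref{S}) and (\ref{G4}) give
\[
A(B_a)=\la S,\nu_a\ra=\Big(\frac{qR^2}{8\pi}+O^*(1)\Big)|\nu_a|,\qquad P=\Big(\frac L{2\pi}+O(\ln(2+a))\Big)|\nu_a| .
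\]
Since $a\le CL$ by (\ref{D1}), the quotient gives (\ref{law}).

The proof also covers partially absorbing competitors, described by a bounded reactivity $\kappa\ge0$ with compact support in $F$. In that case (\ref{rep}) and (\ref{A}) hold with $\nu=\kappa(1-p)$ and $\mu=\kappa g$, and (\ref{D4}) follows from the same maximum principle. No other property of $K$ entered the estimates. Since $p<1$ on $B_a$, we have $X>0$, and the disk is strictly faster.

\section{Conditional mean time in a tall cylinder}\label{tall}

We now take $R=D=1$ and let $h\to\infty$. By (\ref{rep}) and (\ref{A}),
\begin{equation}\label{A2}
A(K)=\la G\Gamma,\nu_K\ra-\la\mu_K,G^2\nu_K\ra .
\end{equation}
Let $(\varphi_n,m_n^2)$ be the normalized Dirichlet eigenpairs of the unit disk. Let $j_1<j_2<\dots$ be the positive zeros of $J_0$, so that $m_1=j_1$. Put $k_n=(m_n^2+\lambda)^{1/2}$. The kernel of $(\lambda-\Delta)^{-1}$ is
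\[
\sum_n\frac{\varphi_n(x')\varphi_n(y')}{k_n\sinh k_nh}\ \text{ from ceiling to floor},\qquad
\sum_n\frac{\varphi_n(x')\varphi_n(y')}{k_n\tanh k_nh}\ \text{ on the floor}.
\]
The kernel of $G^2$ is minus its derivative at $\lambda=0$. With $t_h=(1+j_1h\coth j_1h)/2j_1^2$, it follows that, uniformly on compact subsets of $F$,
\begin{equation}\label{limits}
\frac{\Gamma(y)}{\Gamma(0)}\to J_0(j_1|y|),\quad \frac{G\Gamma}{\Gamma}-t_h\to0,\quad
G^2(y,y')\to Q(y,y')=\frac12\sum_n\frac{\varphi_n(y)\varphi_n(y')}{m_n^3}.
\end{equation}
Here $\Gamma(0)$ is the value at the center of the floor, and $Q$ is continuous. The first term of (\ref{A2}), divided by $P$, is thus asymptotically the same for all targets in a fixed compact set. The second term decides which is faster.

\subsection{Comparison between the center and the wall}

We show that $W(y)=Q(y,y)/J_0(j_1|y|)$ is not maximal at $y=0$. The classical bound $x(J_0^2+Y_0^2)\le2/\pi$ and the Wronskian of $J_0$ and $Y_0$ give $J_1(j_k)^2\ge2/(\pi j_k)$. Also $\sum_kj_k^{-2}=1/4$ \cite[\S13.74 and \S15.51]{Wa}. Hence
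\[
W(0)=\frac12\sum_k\frac1{\pi J_1(j_k)^2j_k^3}\le\frac1{16}.
\]

In terms of the Dirichlet heat kernel $E_t$ of the unit disk, we have $Q(y,y)=\pi^{-1/2}\int_0^\infty t^{1/2}E_t(y,y)\,dt$. When dilated by $1/(1-|y|)$ about $y$, the disk increases to a half plane as $|y|\to1$. Fatou's lemma gives
\[
\liminf_{|y|\to1}\frac{Q(y,y)}{1-|y|}\ge\frac1{\sqrt\pi}\int_0^\infty t^{1/2}\,\frac{1-e^{-1/t}}{4\pi t}\,dt=\frac1{2\pi}.
\]
Since $J_0(j_1|y|)\le j_1(1-|y|)$ and $2\pi j_1<16$, we can fix a point $y_*\ne0$ with $W(y_*)>W(0)$.

\subsection{An off-center disk that is faster}

For $h\ge1$, the series above gives $G(y,y')\le C/|y-y'|$ on the floor. A small disk of radius $s$ therefore has $|\nu|\ge cs$, uniformly in $h$. By continuity in the radius, for small $\epsilon>0$ and large $h$ there are disks $K_0$ and $K_*$, centered at $0$ and $y_*$, with radii $O(\epsilon)$ and with the same capture probability $P=\epsilon\,\Gamma(0)$.

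For the disk centered at $y\in\{0,y_*\}$, equations (\ref{rep}), (\ref{A2}) and (\ref{limits}) give
\[
|\nu|=\frac{\epsilon(1+o(1))}{J_0(j_1|y|)},\qquad \tau_c=t_h+o_h(1)-\epsilon\big(W(y)+o(1)\big).
\]
Here $o(1)$ tends to zero as $\epsilon\to0$ and $h\to\infty$ jointly, and $o_h(1)$ tends to zero as $h\to\infty$. We fix $\epsilon$ small and conclude that
\[
\tau_c(K_*)<\tau_c(K_0)\qquad\text{for all sufficiently large }h/R .
\]

\section{Discussion and conclusion}

We compared all targets that have the same capture probability for a particle released on the axis of an open cylinder. Under condition (\ref{range}), the disk facing the release point is exactly the fastest. The relation (\ref{RHlaw}), obtained in \cite{RH} for that disk, is therefore at leading order a lower bound for every arrangement of receptors. The alignment that was found in \cite{RH} to improve efficiency also minimizes the delay at fixed efficiency.

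The two geometries behave differently for a simple reason. In a flat cylinder, the mean time is dominated by particles that travel a distance of order $R$ and then return. At fixed $P$, the weight of these returns is governed by the steady flux, which the disk minimizes by (\ref{linear}). In a tall cylinder, the particle forgets its horizontal starting point before it reaches the floor, so that facing the release point loses its advantage.

The result has limits. We did not compute $\gamma$ and $R_0$, so (\ref{main}) is not established at any particular physiological aspect ratio. We also did not treat off-axis release, or values of $P$ within $(h/R)^\gamma$ of $0$ or $1$. The aspect ratio at which the centered disk first loses its optimality, and the optimal shape in a tall cylinder, remain open.

\section*{APPENDIX}
\appendix

\section{Estimates for the Green's function}\label{appG}

The Neumann function $N(x,y)$ of the infinite slab is a sum of images. It equals $-\frac1{2\pi}\ln|x'-y'|+O(e^{-|x'-y'|})$ for $|x'-y'|\ge1$, and it is $O(|x-y|^{-1})$ otherwise. Its horizontal gradient is $O(|x-y|^{-1}+|x-y|^{-2})$. Comparing $G$ with $N$ plus a constant gives (\ref{G1}) and (\ref{G4}).

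Let $y^*$ be the mirror image of $y$ in the plane tangent to the wall at the point nearest to $y$. By domain monotonicity, $G(x,y)\le N(x,y)-N(x,y^*)$. Since $0\le|x'-y^{*\prime}|-|x'-y'|\le2(R-r_y)$, this gives (\ref{G2}).

Finally, we expand $G$ in $\cos n\pi z$. The term $n=0$ is $G_{\rm pl}$. For $n\ge1$, the coefficient is the Dirichlet Green's function of $-\Delta+n^2\pi^2$ in the disk. Comparison with the whole plane and with the tangent half plane bounds it by both $CK_0(n\pi|x'-y'|)$ and $Cn(R-r_y)K_1(n\pi|x'-y'|)$, where $K_0$ and $K_1$ are the modified Bessel functions. Summation gives (\ref{G3}).

\section{Estimates near the disk}\label{appD}

\subsection{Size of the disk}

If $a\le1$, then $G\ge c/a$ on $B_a\times B_a$. Hence $|\nu_a|\le Ca$ and $P\le CLa$. To escape, the particle must leave $r<a$ before it first touches the floor. Its vertical motion avoids the floor up to time $t$ with probability at most $\frac4\pi e^{-\pi^2t/4}$. By independence, $q\le4/(\pi I_0(\pi a/2))\le Ce^{-a}$. This proves (\ref{D1}). The two bounds also show that every $P$ in (\ref{range}) is attained by a centered disk.

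Conversely, fix $a$ and let $R\to\infty$. By (\ref{G1}), $|\nu_a|\ge c(a)/L$, so $P\ge c(a)$ by (\ref{G4}). For $r\ge a$ the vertical mean of $p_a$ is $|\nu_a|\Lambda(r)\le\Lambda(r)/\Lambda(a)$. Using this at $r=a+1$, Harnack's inequality gives $q\ge c(a)/L$. Hence (\ref{range}) holds for large $R$.

\subsection{Derivation of (\ref{D2}) and (\ref{D4})}

On $\Sigma$ we have $\omega_s\gtrsim1$, $1-p_s\le1$ and $g_s\le\Gamma\le CL$. Harnack's inequality, started from $1-p_a(x_0)=q$, gives $1-p_a\gtrsim1$ there. The maximum principle in $\mathcal N$ yields (\ref{D2}).

On the half sphere $|x-x_0|=\frac14$ we have $g_K\le CL$ and $1-p_K\ge q/C$. Therefore $m(1-p_K)-g_K\ge0$ outside it, with $m=C'L/q$. Near the floor this function is harmonic off $K$, and it vanishes on $K$ outside a set of zero capacity. After even reflection it is thus subharmonic, and its Riesz measure, a multiple of $m\nu_K-\mu_K$, is nonnegative. This is (\ref{D4}).

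\subsection{Derivation of (\ref{D3})}

Let $s'=s+\delta$ with $\delta>0$, and let $E=B_{s'}\setminus B_s$. By (\ref{diff}),
\[
p_{s'}-p_s=H_{s'}(1-p_s),\qquad g_s-g_{s'}=H_{s'}g_s .
\]
By (\ref{D2}), both are $\lesssim\delta^{1/2}u$, where $u(x)=\mu_{s'}^x(E)$.

For $x\in\Sigma$, we have $G_{s'}(x,\cdot)\lesssim\omega_{s'}$ in the smaller box $\{r<a_1-\frac12,\ z<\frac14\}$, by (\ref{G1}) and the maximum principle. Taking $\p_z$ on the disk gives $\mu^x_{s'}\lesssim(s'^2-r^2)^{-1/2}dx'$. Hence $u\lesssim\delta^{1/2}$ on $\Sigma$, and then everywhere outside $\mathcal N$.

Inside $\mathcal N$ we use, in the spheroidal coordinates of $B_s$, the nonnegative harmonic function
\[
M_s=\frac{\xi}{\xi^2+\chi^2}=s\,{\rm Re}\,\big(r^2+(z+is)^2\big)^{-1/2}\le\Big(\frac s{2z}\Big)^{1/2}.
\]
It satisfies the Neumann condition on the floor outside $B_s$, and $M_s\gtrsim\delta^{-1/2}$ on $E$. Therefore $u\lesssim\delta^{1/2}(1+M_s)\lesssim(\delta/z)^{1/2}$, which gives (\ref{D3}).

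\subsection{Derivation of (\ref{D5})}

By (\ref{G1}), $G\Pi\lesssim\rho^2$ everywhere. For $y\in F$ with $r_y\ge R/2$, estimate (\ref{G2}) gives $G\Pi(y)\lesssim\rho^2\ln(2/z_0)(1-r_y/R)$, as one checks separately for $\rho\le R/4$ and $\rho>R/4$. This proves the first bound outside $\mathcal N$.

Inside $\mathcal N$, the function $m\omega_s-(z-z_0)_+$ is a supersolution for the source $\Pi$. For a suitable $m\lesssim\rho^2$ it exceeds $G_s\Pi$ on $\Sigma$. Hence $G_s\Pi\le m\omega_s$ in $\mathcal N$, which completes the first bound. Taking $\p_z$ on $B_s$ gives the second.

\begin{thebibliography}{99}
\bibitem{Br} P.~C. Bressloff, Asymptotic analysis of target fluxes in the three-dimensional narrow capture problem, arXiv:2011.08440.
\bibitem{CKL} S. Chakraborty, T. Kolokolnikov and A.~E. Lindsay, The effect of target orientation on the mean first passage time of a Brownian particle to a small elliptical absorber, arXiv:2506.17173.
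\bibitem{CWS} A.~F. Cheviakov, M.~J. Ward and R. Straube, An asymptotic analysis of the mean first passage time for narrow escape problems: Part II: The sphere, Multiscale Model. Simul. 8 (2010).
\bibitem{CL1} C. Clark and R.~S. Laugesen, Riesz energy deformation through insulated strips, arXiv:2603.04649.
\bibitem{CL2} C. Clark and R.~S. Laugesen, Toward P\'olya and Szeg\H o's conjecture for logarithmic vs Newtonian capacity, arXiv:2609.35438.
\bibitem{De} Z. Deng, A proof of a P\'olya--Szeg\H o conjecture: a PDE approach to capacity inequalities, arXiv:2611.26633.
\bibitem{GK} D.~S. Grebenkov and D. Krapf, Steady-state reaction rate of diffusion-controlled reactions in sheets, arXiv:1911.00948.
\bibitem{Gr} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.
\bibitem{HS} D. Holcman and Z. Schuss, Escape through a small opening: receptor trafficking in a synaptic membrane, J. Stat. Phys. 117 (2004).
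\bibitem{LBGHW} A.~E. Lindsay, A.~J. Bernoff, D.~S. Grebenkov, J.~G. Hoskins and M.~J. Ward, Asymptotic analysis of the narrow escape and Berg--Purcell problems on general three-dimensional domains with reactive boundary patches, arXiv:2608.08626.
\bibitem{PeS} G. Peskir and A. Shiryaev, Optimal Stopping and Free-Boundary Problems, Birkh\"auser, 2006.
\bibitem{PS} S.~C. Port and C.~J. Stone, Brownian Motion and Classical Potential Theory, Academic Press, 1978.
\bibitem{RH} J. Reingruber and D. Holcman, The narrow escape problem in a flat cylindrical microdomain with application to diffusion in the synaptic cleft, arXiv:1104.1090.
\bibitem{Sn} I.~N. Sneddon, Mixed Boundary Value Problems in Potential Theory, North-Holland, 1966.
\bibitem{TH} A. Taflia and D. Holcman, Estimating the synaptic current in a multiconductance AMPA receptor model, Biophys. J. 101 (2011).
\bibitem{Wa} G.~N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.
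\end{thebibliography}

\end{document}
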